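# Minimax Optimal Players for the Finite-Time $m$-of-$K$ Expert Problem with Sparse Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner follows $m$ out of $K$ experts for $T$ rounds and competes with the best $m$ experts in hindsight. In each round, the gain of at most one expert differs from the common gain of the others. For $K\le3$ this is no restriction. We solve the game for all $K$ and $m$. Its minimax regret is
$$\frac{\nu_m\,\nu_{K-m}\,\nu_K}{K}\sqrt T+O\big(\sqrt{\log T}\big),$$
where $\nu_d$ is the mean length of a standard Gaussian vector in $\mathbb R^d$. When the learner sees which expert dissents before it acts, the solution is exact. Tossing a fair coin for the expert of rank $m$, or of rank $m+1$, is then minimax optimal at every state and horizon. One pair of rollouts per round gives an optimal learner, and the values have an explicit generating function. For three experts the two adversaries are TWIN-COMB and COMB.

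## 1 Introduction

The order of the minimax regret is known for most problems of online prediction, but optimal strategies and constants are known for very few. For prediction with expert advice, they have been obtained one dimension at a time. Cover [8] found the value $\sqrt{T/(2\pi)}$ for two experts. Abbasi-Yadkori, Bartlett and Gabillon [1] found $\sqrt{8T/(9\pi)}$ for three, up to $O(\log^2T)$, after the geometric-horizon solution of Gravin, Peres and Sivan [11]. Four and five experts were later treated through a limiting PDE [3, 4, 9].

**Open Problems and our Main Results.** The analysis in [1] rests on two observations. The COMB adversary has a twin with the same value, and moves can be exchanged in time. Its authors asked how these facts extend to higher dimensions. With unrestricted gains there is now an obstruction: for $K\ge6$, no fixed rule based on ranks is optimal at all states [5].

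We extend both facts to every $K$ by keeping a different feature of the three-expert game, namely that at most one expert disagrees with the rest. We also let the learner compete with the best $m$ experts, for any $m$. The resulting game is equivalent to online linear optimization over $m$-sets with gains in the $\ell_1$ ball. If the dissenter is announced in advance, it is agnostic online classification with the class of all $m$-subsets of $K$ points.

For the announced game we give exactly optimal players (Theorem 1) and the exact value at every state and horizon (Theorem 2). For both versions we prove that the regret is $c_{K,m}\sqrt T+O(\sqrt{\log T})$ (Theorem 3), where
$$c_{K,m}=\frac{\nu_m\nu_{K-m}\nu_K}{K},\qquad \nu_d=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}. \tag{1}$$

| $(K,m)$ | $(2,1)$ | $(3,1)$ | $(K,1)$ | $(4,2)$ | $(5,2)$ |
|---|---|---|---|---|---|
| $c_{K,m}$ | $\frac1{\sqrt{2\pi}}$ | $\sqrt{\frac8{9\pi}}$ | $\frac{K-1}K\sqrt{\frac2\pi}$ | $\frac{3\pi\sqrt{2\pi}}{32}$ | $\frac{16}{15}\sqrt{\frac2\pi}$ |

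The constants of [8] and [1] are the first two members of this family. The "Finite vs Geometric" identity, proved in [1] for three experts, holds throughout it (Corollary 2).

**Related Works and Challenges.** Regret rates are known for $m$-sets [14] and for sparse gains [15]. In our game, gradient descent [19] guarantees $\sqrt{m(K-m)T/K}$. Formula (1) shows that this bound becomes tight precisely when both $m$ and $K-m$ grow.

The closest result is that of Kobzar, Kohn and Wang [13]. They evaluated the leader-against-the-rest adversary for all $K$, which gives $c_{K,1}$ as a lower bound, and they reduced the error for three experts to $O(\log T)$. The main difficulty here lies in the range $2\le m\le K-2$. There the moving expert collides with a group above it and a group below it, and the one-dimensional random walk used in [1] no longer describes the state.

Several of our tools have classical sources. Interchange arguments are standard for Gittins indices, and each of the two factors in our formula is modeled on Whittle's product formula for bandits [18]. Related rank rules appear in Castañón's search problem [6], where either of the two likeliest cells may be inspected, and in the "run the middle" rule for three diffusions [12]. The reduction to fair coins goes back to [7, 8], and learning by random playout is developed in [16].

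**Notation.** For $x\in\mathbb R^K$, the sorted entries are $x_{(1)}\ge\dots\ge x_{(K)}$. Expert $j$ *has rank* $r$ if $x_j=x_{(r)}$, so a tied expert has several ranks. We write $e_i$ for the basis vectors and $\mathbf 1$ for the all-ones vector. Constants in $O(\cdot)$ depend only on $K$.

## 2 The Game

Fix $K\ge2$ and $1\le m\le K-1$. In each round the learner draws a set of $m$ experts and collects the sum of their gains. In expectation only the inclusion probabilities matter, and these range over
$$\Delta=\Big\{p\in[0,1]^K:\ \sum_ip_i=m\Big\}.$$
The adversary picks a vector in $\{0,1\}^K$ whose entries agree, with at most one exception. Subtracting $\mathbf 1$ from a gain vector does not change the regret, so we take $g_t\in\{0,\pm e_1,\dots,\pm e_K\}$. The state is the sum of the past gain vectors, and the regret is
$$R_T=h\Big(\sum_{t\le T}g_t\Big)-\sum_{t\le T}\langle p_t,g_t\rangle,\qquad h(x)=x_{(1)}+\dots+x_{(m)}.$$

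We consider two protocols.

- In the **hidden game**, $p_t$ depends only on $g_1,\dots,g_{t-1}$. Its minimax regret is $V_T$. For $(K,m)=(3,1)$ this is the game of [1].
- In the **announced game**, the adversary names an expert $i_t$, the learner picks $p_t$, and the adversary then picks $g_t\in\{0,\pm e_{i_t}\}$. Its minimax regret is $W_T\le V_T$.

Allowing all gains in the $\ell_1$ unit ball does not change $V_T$. The learner can round each gain at random to an element of $\{0,\pm e_i\}$ with the same mean, average its play over the roundings, and use the convexity of $h$.

### 2.1 Summary of our Approach

The exchangeability property of [1] concerns moves indexed by rank. We index moves by the name of the expert, so that they all commute. It then suffices to check that a move does not disturb the rank of the expert we intend to move next (Section 3).

Under the optimal adversary, the top $m$ and the bottom $K-m$ experts interact only on the reward wall $x_{(m)}=x_{(m+1)}$. We solve the Bellman equation for each group separately, with a free complex parameter. Integrating the product of the two solutions around a circle cancels the interaction on the wall (Section 4).

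As the horizon grows, this integral becomes a hypergeometric series that Dixon's theorem sums. Two random-walk embeddings then give the finite-time error (Section 5).

## 3 Solving for the Adversary

For $f:\mathbb Z^K\to\mathbb R$, define
$$P_if(x)=\tfrac12\big(f(x+e_i)+f(x-e_i)\big),\qquad \mathcal Bf=\max_iP_if,\qquad v_n=\mathcal B^nh.$$
A *fair-coin adversary* selects $i_t$ by any rule and plays $\pm e_{i_t}$ with a fair sign independent of everything used so far. Its state after $n$ rounds is $X_n$. Against it, every learner has expected gain zero in both protocols.

**Lemma 1.**

(a) *The function $v_n$ is symmetric, $0\le v_n(x+e_i)-v_n(x)\le1$, and $v_n(x+\mathbf 1)=v_n(x)+m$.*

(b) *A fair-coin adversary started at $x$ has $\mathbb E\,h(X_n)\le v_n(x)$, with equality if it always selects a maximizer in the recursion.*

(c) *$v_n\le v_{n+k}\le v_n+\sqrt{Kk}$.*

(d) *$W_T=v_T(0)$.*

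*Proof.* The properties in (a) hold for $h$ and are preserved by $\mathcal B$. Part (b) is backward induction.

For (c), convexity gives $h\le v_k$. By (b), for a maximizing adversary,
$$v_k(x)\le h(x)+\mathbb E\|X_k-x\|_1\le h(x)+\sqrt{Kk},$$
since $\mathbb E\|X_k-x\|_2^2=k$. Now apply $\mathcal B^n$.

For (d), part (b) gives $W_T\ge v_T(0)$. Conversely, suppose that $i$ is announced in state $x$, with $n$ further rounds to come. The learner plays
$$p_i=\tfrac12\big(v_n(x+e_i)-v_n(x-e_i)\big)\in[0,1] \tag{2}$$
and spreads $m-p_i$ evenly over the other experts. Then $v_n(x\pm e_i)\mp p_i=P_iv_n(x)\le v_{n+1}(x)$. For the zero gain we have $v_n(x)\le v_{n+1}(x)$. Summing over rounds gives $R_T\le v_T(0)$. □

### 3.1 Exchangeability for Any Number of Experts

Say that rank $r$ is *greedy* for $f$ if $P_jf(x)=\mathcal Bf(x)$ whenever $j$ has rank $r$ in $x$.

**Lemma 2 (Exchangeability).** *If $f$ is symmetric and rank $r$ is greedy for $f$, then rank $r$ is greedy for $\mathcal Bf$.*

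*Proof.* Let $j$ have rank $r$ in $x$, and let $i$ be any expert. If $x_i=x_j$, then $P_i\mathcal Bf(x)=P_j\mathcal Bf(x)$ by symmetry.

Otherwise $|x_i-x_j|\ge1$. Changing $x_i$ by one then increases neither the number of entries strictly above $x_j$ nor the number strictly below it. So $j$ still has rank $r$ in $x\pm e_i$, and
$$P_i\mathcal Bf(x)=P_iP_jf(x)=P_jP_if(x)\le P_j\mathcal Bf(x).\qquad\square$$

**Theorem 1.** *Ranks $m$ and $m+1$ are both greedy for every $v_n$. Hence any fair-coin adversary that always selects an expert of rank $m$ or $m+1$ attains $v_n(x)$, from every state $x$ and for every horizon $n$. In particular, it is exactly minimax optimal in the announced game.*

*Proof.* Let $x\in\mathbb Z^K$. Raising $x_i$ by one raises $h$ exactly when $i$ lies in some best $m$-set, that is, when $x_i\ge x_{(m)}$. Lowering $x_i$ by one lowers $h$ exactly when $i$ lies in every best $m$-set, that is, when $x_i>x_{(m+1)}$. Therefore
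$$P_ih(x)-h(x)=\tfrac12\,\mathbb 1\{x_i=x_{(m)}=x_{(m+1)}\}. \tag{3}$$
Both ranks are thus greedy for $h$. Apply Lemma 2 repeatedly, and then Lemma 1. □

For $(K,m)=(3,1)$, rank 1 is TWIN-COMB and rank 2 is COMB.

**An optimal learner from one pair of rollouts.** Let $y$ and $y'$ be the sorted versions of $x+e_i$ and $x-e_i$. Repeat $n$ times: draw one fair sign, add it to the $m$-th entry of both vectors, and sort both. Then include expert $i$ with probability $(h(y)-h(y'))/2$.

Sorting is monotone, so $y\ge y'$ coordinatewise throughout, and their sums differ by 2. The probability therefore lies in $[0,1]$. By Theorem 1 its mean is (2), so this learner has expected regret at most $W_T$.

## 4 The Value of the Game in Closed Form

Fix $q\in(0,1)$ and put $z=2q/(1+q^2)$ and $\varepsilon=2/z-2=(1-q)^2/q$. We compute
$$G(x)=(1-z)\sum_{n\ge0}z^n\big(v_n(x)-h(x)\big).$$
By Lemma 1, $G$ is symmetric and bounded. By Theorem 1 and (3), for sorted $x$,
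$$(2+\varepsilon)G(x)-G(x+e_m)-G(x-e_m)=\mathbb 1\{x_m=x_{m+1}\}. \tag{4}$$
Since $\varepsilon>0$, equation (4) has only one bounded symmetric solution.

### 4.1 The Upper and Lower Factors

For a complex parameter $w$ and $b\in\mathbb Z$, let
$$\chi(b)=q^{-b}+wq^b,\qquad d(b)=\chi(b)-\chi(b-1)=(1-q)q^{-b}(1-wq^{2b-1}).$$
Then $\chi(b+1)+\chi(b-1)=(2+\varepsilon)\chi(b)$, and so
$$\mu(b):=\frac1{d(b)}-\frac1{d(b+1)}=\frac{\varepsilon\chi(b)}{d(b)d(b+1)}. \tag{5}$$
For sorted $x$, define
$$U_w(x)=\sum_{b>x_m}\mu(b)\Big[1-\prod_{i\le m}\frac{\chi(\min(x_i,b))}{\chi(b)}\Big],$$
$$L_w(x)=\sum_{b<x_{m+1}}\mu(b)\Big[1-\prod_{i>m}\frac{\chi(\max(x_i,b))}{\chi(b)}\Big],$$
and extend both by symmetry. In each sum, the bracket vanishes for the omitted values of $b$.

The only zero of $\chi(b)$ is $w=-q^{-2b}$, and that of $d(b)$ is $w=q^{1-2b}$. The series converge geometrically, locally uniformly in $w$. Hence $U_w$ is holomorphic for $|w|<q^{-2x_m-1}$, and $L_w$ is holomorphic for $|w|>q^{1-2x_{m+1}}$. The integral
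$$I(x)=\frac1{2\pi \mathrm i}\oint_{|w|=q^{-2s}}U_w(x)L_w(x)\,dw$$
therefore has the same value for all $s\in[x_{m+1},x_m]$.

**Lemma 3.** *The function $I$ is bounded.*

*Proof.* Replacing $(x,w)$ by $(x+\mathbf 1,wq^{-2})$ multiplies each factor by $q$ and $dw$ by $q^{-2}$. So $I(x+\mathbf 1)=I(x)$, and we may take $x_m=s=0$.

On $|w|=1$, the quantity $|\chi(b)|^2=q^{-2b}+q^{2b}+2\operatorname{Re}w$ increases with $|b|$. Every bracket thus has modulus at most 2. Also $|d(b)|\ge(1-q)|q^{-b}-q^{b-1}|$, so $\sum_b|\mu(b)|$ is bounded on the circle. □

**Lemma 4.** *For sorted $x$,*
$$(2+\varepsilon)I(x)-I(x+e_m)-I(x-e_m)=\frac q{1-q^2}\,\mathbb 1\{x_m=x_{m+1}\}.$$

*Proof.* Write $y=x_m$, $U=U_w(x)$ and $L=L_w(x)$. Put
$$\alpha=\sum_{b>y}\frac{\mu(b)}{\chi(b)}\prod_{i<m}\frac{\chi(\min(x_i,b))}{\chi(b)}.$$
The sum $\sum_{b>y}\mu(b)$ telescopes to $1/d(y+1)$. Hence
$$U=\frac1{d(y+1)}-\chi(y)\alpha,\qquad U^+:=U_w(x+e_m)=\frac1{d(y+1)}-\chi(y+1)\alpha. \tag{6}$$

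**Case 1. $x_m>x_{m+1}$.** The three states have the same lower factor, and the circle with $s=x_{m+1}$ serves for all of them. The upper factor of $x-e_m$ has one additional term, at $b=y$. By (5), that term equals $\mu(y)d(y)/\chi(y)=\varepsilon/d(y+1)$. Thus
$$U_w(x-e_m)=\frac{1+\varepsilon}{d(y+1)}-\chi(y-1)\alpha.$$
Together with (6), this gives $U^++U_w(x-e_m)=(2+\varepsilon)U$, as required.

**Case 2. $x_m=x_{m+1}=y$.** After sorting, $x+e_m$ differs from $x$ only in the top $m$ entries, and $x-e_m$ differs from $x$ only in the bottom $K-m$. The circle with $s=y$ serves for all three states. Put
$$\beta=\sum_{b<y}\frac{\mu(b)}{\chi(b)}\prod_{i>m+1}\frac{\chi(\max(x_i,b))}{\chi(b)}.$$
Since $\sum_{b<y}\mu(b)=-1/d(y)$,
$$L=-\frac1{d(y)}-\chi(y)\beta,\qquad L^-:=L_w(x-e_m)=-\frac1{d(y)}-\chi(y-1)\beta.$$
Expand the products. The coefficient of $\alpha\beta$ vanishes by the recurrence for $\chi$, and the same recurrence makes the coefficients of $\alpha$ and $\beta$ equal to $-1$:
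$$(2+\varepsilon)UL-U^+L-UL^-=-\alpha-\beta-\frac{\varepsilon}{d(y)d(y+1)}.$$
The function $\alpha$ is holomorphic inside the circle. By (5), $\beta$ is holomorphic outside it and decays like $|w|^{-2}$. Both integrate to zero. With $\omega=wq^{2y}$, the last term integrates to
$$\frac1{2\pi\mathrm i}\oint_{|\omega|=1}\frac{q\,d\omega}{(\omega-q)(1-q\omega)}=\frac q{1-q^2}.\qquad\square$$

### 4.2 The Exact Value

By Lemmas 3 and 4, $(q^{-1}-q)I$ is the bounded symmetric solution of (4). This proves the following.

**Theorem 2.** *For all $K$, $m$, $x\in\mathbb Z^K$ and $q\in(0,1)$,*
$$(1-z)\sum_{n\ge0}z^n\big(v_n(x)-h(x)\big)=\frac{q^{-1}-q}{2\pi\mathrm i}\oint_{|w|=q^{-2x_{(m)}}}U_w(x)L_w(x)\,dw.$$

At $x=0$, summation by parts gives
$$U_w(0)=\sum_{b\ge1}\frac{\chi(0)^m}{d(b)}\big(\chi(b-1)^{-m}-\chi(b)^{-m}\big).$$
Factoring the difference of powers, we get $U_w(0)=F_m(w)$, where
$$F_m(w)=\sum_{b\ge1}\sum_{j=1}^m\frac{(1+w)^m}{\chi(b-1)^j\,\chi(b)^{m+1-j}}. \tag{7}$$
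Replacing $(b,w)$ by $(-b,1/w)$ divides $\chi(b)$ by $w$, which gives $L_w(0)=F_{K-m}(1/w)/w$. Hence
$$G(0)=\frac{q^{-1}-q}{2\pi}\int_{-\pi}^{\pi}F_m(e^{\mathrm i\theta})F_{K-m}(e^{-\mathrm i\theta})\,d\theta. \tag{8}$$

**Corollary 1.** *Expand (8) as $\sum_{l\ge1}a_lq^l$, and let $M_T$ be the maximum of a simple random walk over times $0,\dots,T$. Then*
$$W_T=\sum_{l=1}^Ta_l\,\mathbb P(M_T\ge l).$$

*Proof.* The right side of (8) is analytic near $q=0$ and vanishes there. The first passage time to level $l$ has generating function $q^l$ in the variable $z$ [10, Vol. I, XIV.4]. So $q^l=(1-z)\sum_Tz^T\,\mathbb P(M_T\ge l)$. Compare coefficients of $z$. □

For $m=1$, the sum (7) telescopes to $1/(q^{-1}-q)$. Then $G(0)=F_{K-1}(0)=\sum_{K\nmid l}q^l$, and $W_T=\mathbb E\big[M_T-\lfloor M_T/K\rfloor\big]$. For $(K,m)=(4,2)$ the coefficients begin $1,2,1,-2$, which gives $W_1,\dots,W_4=\frac12,1,\frac54,\frac{11}8$.

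## 5 The Minimax Regret

Throughout this section, $c=c_{K,m}$ is the constant in (1).

### 5.1 The Leading Constant

**Lemma 5.** *$W_T/\sqrt T\to c$.*

*Proof.* Let $q=e^{-\kappa}$ with $\kappa\downarrow0$. For $|w|\le1$ and $w\ne-1$, the sum (7) is a Riemann sum, and
$$2\kappa F_m(w)\to\Phi_m(w):=2m(1+w)^mJ(w),\qquad J(w)=\int_0^1\frac{\rho^m\,d\rho}{(1+w\rho^2)^{m+1}}.$$

We first check that this convergence is bounded. On $|w|=1$, put $\eta=|1+w|$, so that $|\chi(b)|^2=\eta^2+4\sinh^2(\kappa b)$. Each term of (7) has modulus at most $\eta/|\chi(b-1)\chi(b)|$. This is at most $1/(2\kappa)$ for $b=1$, and at most $\eta/(\eta^2+4\kappa^2(b-1)^2)$ for $b\ge2$. Summing gives $|2\kappa F_m|\le m(1+\pi/2)$ on the circle, and hence on the disc.

Write $\Phi_m(w)=\sum_k\phi_{m,k}w^k$. Dominated convergence in (8) and Parseval's identity give
$$\kappa G(0)\to\tfrac12\sum_{k\ge0}\phi_{m,k}\,\phi_{K-m,k}. \tag{9}$$

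To find the coefficients, integrate the $\rho$-derivative of $\rho^{m+1}(1+w\rho^2)^{-m-1}$ over $[0,1]$. This yields $(m+1)J+2wJ'=(1+w)^{-m-1}$, or equivalently
$$(1+w)\big(2w\Phi_m'+(m+1)\Phi_m\big)-2mw\Phi_m=2m.$$
Thus $\phi_{m,0}=2m/(m+1)$ and $(m+1+2k)\phi_{m,k}=(m+1-2k)\phi_{m,k-1}$. In terms of rising factorials,
$$\phi_{m,k}=(-1)^k\,\frac{2m}{m+1}\,\frac{\big(\frac{1-m}2\big)_k}{\big(\frac{3+m}2\big)_k}.$$

Dixon's theorem [2, §3.1], with first parameter 1, states that for $a+b<3/2$,
$$\sum_{k\ge0}\frac{(a)_k(b)_k}{(2-a)_k(2-b)_k}=\frac{\Gamma(\frac32)\Gamma(2-a)\Gamma(2-b)\Gamma(\frac32-a-b)}{\Gamma(\frac32-a)\Gamma(\frac32-b)\Gamma(2-a-b)}.$$
Take $a=(1-m)/2$ and $b=(1-K+m)/2$. The limit in (9) becomes
$$\frac{\sqrt\pi}4\,m(K-m)\,\gamma_m\gamma_{K-m}\gamma_K=\sqrt{\frac\pi2}\;c,\qquad\text{where }\ \gamma_d=\frac{\Gamma(\frac{d+1}2)}{\Gamma(1+\frac d2)}=\frac{\sqrt2\,\nu_d}d.$$
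Since $1-z\sim\kappa^2/2$, we obtain
$$G(0)=\sum_{n\ge1}z^n(W_n-W_{n-1})\sim\Gamma(\tfrac32)\,c\,(1-z)^{-1/2}.$$
Karamata's theorem [10, Vol. II, XIII.5] says that a power series with nonnegative coefficients that is asymptotic to $A(1-z)^{-1/2}$ has coefficient partial sums asymptotic to $A\sqrt T/\Gamma(3/2)$. The lemma follows. □

### 5.2 A Finite-Time Lower Bound

Let $\tau_1,\tau_2,\dots$ be i.i.d. and nonnegative, with mean 1 and $\mathbb P(\tau_1>2j)\le2^{-j}$ for all $j\in\mathbb N$. Put $S_T=\tau_1+\dots+\tau_T$. Bernstein's inequality [17, Theorem 2.8.1] and a union bound give an absolute constant $C$ such that, for $T\ge2$,
$$\mathbb P\big(|S_T-T|\ge C\sqrt{T\log T}\big)\le T^{-2},\qquad \mathbb P\big(\max_{l\le T}\tau_l\ge C\log T\big)\le T^{-2}. \tag{10}$$
This applies to the exit time of Brownian motion from $(-1,1)$. It also applies to $N^{-2}$ times the exit time of a simple random walk from $(-N,N)$. In both cases the mean is at most 1 from every starting point, so the tail bound follows from Markov's inequality and the Markov property.

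**Lemma 6.** *$W_T\ge c\sqrt T-O(\sqrt{\log T})$.*

*Proof.* Let $t=T-C\sqrt{T\log T}-KC\log T$. We may assume $t>0$. Fix a large integer $N$, and run the rank-$m$ adversary from the origin, with $n=\lfloor N^2t\rfloor$.

We supply its coins as follows. A *block* is a simple random walk stopped on reaching $\pm N$. Take an i.i.d. sequence of blocks. Whenever the selected expert has no unfinished block, it receives the next one. It then takes the next step of its current block. The signs used in this way are independent and fair.

Let block $l$ have owner $i_l$, endpoint $N\sigma_l$ and length $N^2\tau_l$. Its owner is determined by the earlier blocks. Hence $Y_j=\sum_{l\le j}\sigma_le_{i_l}$ is the state of a fair-coin adversary, and $h(Y_j)$ is a submartingale.

The number $H$ of blocks opened in the first $n$ rounds is a stopping time for the sequence of blocks. By Lemma 1,
$$\mathbb E\,h(Y_{\min(H,T)})\le\mathbb E\,h(Y_T)\le W_T.$$
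If $H>T$, then all but at most $K$ of the first $T$ blocks finish within $n$ rounds. This forces $S_T-K\max_{l\le T}\tau_l\le t$. So $\mathbb P(H>T)\le2T^{-2}$ by (10).

Since $\|X_n-NY_H\|_\infty\le2N$, we have $h(X_n)\le Nh(Y_H)+2mN$. On the event $H>T$, we use instead $|h(Y_T)|\le T$, the bound $\mathbb E\,h(X_n)^2\le Kn$, and Cauchy–Schwarz. Altogether,
$$\frac{W_n}N=\frac{\mathbb E\,h(X_n)}N\le W_T+2m+T\,\mathbb P(H>T)+\sqrt{KT\,\mathbb P(H>T)}\le W_T+O(1).$$
Let $N\to\infty$. By Lemma 5 the left side tends to $c\sqrt t=c\sqrt T-O(\sqrt{\log T})$. □

### 5.3 A Learner for the Hidden Game, and the Regret

The numbers (2), computed for all $i$ at once, need not sum to $m$. We therefore pass to a smooth potential, whose gradient does lie in $\Delta$.

**Lemma 7.** *There is a smooth $u:\mathbb R^K\times[0,\infty)\to\mathbb R$, nondecreasing in $t$, such that for all $i$,*
$$\nabla u\in\Delta,\qquad \partial_tu\ge\tfrac12\partial_i^2u,\qquad|\partial_i^2u|\le\Lambda,\qquad u\ge h-1,\qquad u(0,t)\le c\sqrt{t+1}+1.$$
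*Here $\Lambda$ depends only on $K$.*

*Proof.* Put $u_N(x,t)=v_{\lfloor N^2t\rfloor}(\lfloor Nx\rfloor)/N$. By Lemma 1,
$$|u_N(x,t)-u_N(x',t')|\le\|x-x'\|_1+\sqrt{K|t-t'|}+O(1/N).$$
A subsequence therefore converges locally uniformly to a continuous function $u_\infty\ge h$. This limit is nondecreasing in every variable and 1-Lipschitz in each $x_i$. It satisfies $u_\infty(x+s\mathbf 1,t)=u_\infty(x,t)+ms$, and $u_\infty(0,t)=c\sqrt t$ by Lemma 5.

From $v_{n+k}\ge P_i^kv_n$ and the central limit theorem, with $Z$ standard normal,
$$u_\infty(x,t+s)\ge\mathbb E\,u_\infty(x+\sqrt s\,Ze_i,\,t).$$
Let $u(x,t)$ be the average of $u_\infty(x-y,t+r)$ against a fixed smooth probability density supported on $\|y\|_1\le1$, $0\le r\le1$. Then $u$ inherits the last inequality, and letting $s\downarrow0$ gives $\partial_tu\ge\frac12\partial_i^2u$. The other properties follow directly from those of $u_\infty$. □

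**Lemma 8.** *$V_T\le c\sqrt T+O(\sqrt{\log T})$.*

*Proof.* For $t<0$, set $u(x,t)=u(x,0)+\Lambda t$. This preserves $\nabla u\in\Delta$, the monotonicity in $t$, and the differential inequality.

Let $B$ be a Brownian motion, $\ell$ its local time at zero, and $\tau$ its exit time from $(-1,1)$. By Tanaka's formula, $|B|-\ell$ is a Brownian motion, so $\mathbb E\,\ell_\tau=1$. Therefore
$$p(x,t)=\mathbb E\int_0^\tau\nabla u(x,t-s)\,d\ell_s$$
is an average of points of $\Delta$ and lies in $\Delta$.

For $g=\pm e_i$, apply Itô's formula to $u(x+|B_s|g,\,t-s)$ on $[0,\tau]$, treating $s<t$ and $s>t$ separately. The $ds$ term is nonpositive. The martingale term has a bounded integrand and mean zero. The local time grows only when $B_s=0$. Hence
$$\mathbb E\,u(x+g,t-\tau)\le u(x,t)+\langle p(x,t),g\rangle. \tag{11}$$
The same inequality holds for $g=0$ by monotonicity. Note that $p(x,t)$ does not depend on $g$.

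Let $S_k$ be a sum of $k$ independent copies of $\tau$, and let $t_0=T+C\sqrt{T\log T}$. In round $k+1$, at state $x$, the learner plays $p_{k+1}=\mathbb E\,p(x,t_0-S_k)$. By (11), the potential $\Psi_k(x)=\mathbb E\,u(x,t_0-S_k)$ satisfies
$$\Psi_{k+1}(x+g)\le\Psi_k(x)+\langle p_{k+1},g\rangle.$$
Moreover $\Psi_T\ge h-1-\Lambda\,\mathbb E(S_T-t_0)^+$. This last expectation is $O(1)$ by (10) and Cauchy–Schwarz. Summing over rounds gives, for every sequence of gains,
$$R_T\le u(0,t_0)+O(1)\le c\sqrt T+O\big(\sqrt{\log T}\big).\qquad\square$$

Combining Lemmas 6 and 8 with $W_T\le V_T$ and Theorem 1 gives the main result.

**Theorem 3.** *For all $K\ge2$, $1\le m\le K-1$ and $T\ge2$, both $V_T$ and $W_T$ equal*
$$\frac{\nu_m\nu_{K-m}\nu_K}K\sqrt T+O\big(\sqrt{\log T}\big).$$
*In the hidden game, the adversaries of rank $m$ and of rank $m+1$ inflict expected regret at least $V_T-O(\sqrt{\log T})$ on every learner.*

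**Corollary 2.** *Let the horizon $N$ be unknown to both players, with $\mathbb P(N=n)=\delta(1-\delta)^n$. The value of the announced game is exactly (8), with $z=1-\delta$. In both protocols the value is asymptotic to $\frac{\sqrt\pi}2\,c_{K,m}/\sqrt\delta$ as $\delta\to0$.*

*Proof.* The rank-$m$ adversary ignores the horizon, so it forces regret $\mathbb E\,W_N$. For the upper bound, let $p_t^{(n)}$ be the play of an optimal learner for horizon $n$, and play $\mathbb E[p_t^{(N)}\mid N\ge t]$. By linearity, the expected regret is at most $\mathbb E\,W_N$ in the announced game and $\mathbb E\,V_N$ in the hidden game. Conclude with Theorem 3 and $\mathbb E\sqrt N\sim\Gamma(3/2)/\sqrt\delta$. □

## 6 Discussion and Future Work

COMB and TWIN-COMB have the same value because they move the two experts on either side of the reward wall. This explanation also marks the limits of fixed-rank play. Suppose the benchmark is a nonnegative combination of top-$j$ sums, $1\le j<K$. By (3) and Lemma 2, rank $r$ is optimal at all states and horizons if only $j=r-1$ and $j=r$ occur. If another $j$ occurs, rank $r$ fails in the last round, at any state whose only tie is between ranks $j$ and $j+1$.

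For $K\ge4$ our upper bounds use the sparsity of the gains and do not apply to the unrestricted game. The next case is that of two dissenters, which contains the unrestricted games with four and five experts. Lemma 2 does not carry over directly, because a competing move can then break a tie without being equivalent to the optimal move. We do not know whether the five-expert rule of [4], which moves ranks 1 and 3 together, remains optimal there for every $K$.

Finally, the three Gaussian lengths in (1) come out of Dixon's identity. A probabilistic explanation of this product could point to other solvable games.
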